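# Sharp rates for solving split variational inclusions with variable step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case residual of the $n$th iterate of two algorithms of Dey, Izuchukwu, Taiwo and Reich for split variational inclusions. In these algorithms one parameter serves both as the step size and as the resolvent parameter of the second inclusion. We prove that each change of this parameter halves the exponent of the rate. With $k$ changes, the exact order is $n^{-1/2^{k+2}}$ without regularization and $\alpha_n^{1/2^{k+1}}$ with regularization parameters $\alpha_n$, uniformly in $k$. Hence about $\log_2\log n$ changes destroy every uniform rate, even for monotone step sizes. In dimension $d$ a polynomial rate holds for arbitrary step sizes, and its best exponent is $2^{-\Theta(d)}$. The full loss occurs for split variational inequalities, whereas split convex minimization retains a dimension-free polynomial rate.

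## 1 Introduction

Let $\mathscr H_1$ and $\mathscr H_2$ be real Hilbert spaces, linked by a bounded linear operator $A:\mathscr H_1\to\mathscr H_2$. Given a maximal monotone mapping $\mathscr B_i$ and a single-valued mapping $f_i$ on each $\mathscr H_i$, the *split variational inclusion* (SVI) asks for a point $x$ with
$$0\in \mathscr B_1x+f_1x\quad\text{and}\quad 0\in\mathscr B_2(Ax)+f_2(Ax).\tag{1.1}$$
We write $\Omega$ for its solution set. The problem is due to Moudafi [13]. It contains the split variational inequality problem [8] and the split null point problem [7].

Put $J^{\mathscr B}_\lambda=(I+\lambda\mathscr B)^{-1}$, $T^i_\lambda=J_\lambda^{\mathscr B_i}(I-\lambda f_i)$ and $S_\lambda=A^*(I-T^2_\lambda)A$. Dey, Izuchukwu, Taiwo and Reich [10] merged (1.1) into the single inclusion $0\in(\mathscr B_1+f_1+S_\lambda)x$ and proposed the iteration
$$z_{n+1}=J^{\mathscr B_1}_{\lambda_n}\big(z_n-\lambda_nf_1z_n-\lambda_nS_{\lambda_n}z_n-\lambda_n\alpha_n\mathscr Fz_n\big),\tag{1.2}$$
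where $\mathscr F$ is strongly monotone. They studied it with and without the regularizing term, for arbitrary step sizes in a compact interval. Their first experiment is stopped by a version of the *residual*
$$R(x)=\|x-T^1_1x\|+\|Ax-T^2_1Ax\|,$$
which vanishes exactly on $\Omega$.

A special feature of (1.2) is that changing $\lambda_n$ changes the merged operator, although not its zeros. This suggests the following question. *How large can $R(z_n)$ be, and what does a change of the step size cost?*

For a single averaged mapping, the displacement is $O(n^{-1/2})$; see [6, 9] and the references there. The forward-backward method for one inclusion keeps this rate when its step size varies in a compact admissible interval. The closest result for a system is due to Reich and Zalas [14, Theorem 3.2], who bound the distances to the individual convex sets along cyclic projections by $o(n^{-1/4})$. For variable parameters, Borwein, Li and Tam [5] obtain rates under Hölder regularity, and Atenas, Dao and Tam [2] obtain best-iterate and ergodic rates. Santamaria [17] proves the last-iterate rate $o(n^{-1/2})$ for a Douglas–Rachford method with variable relaxation and fixed resolvent parameters. We know of no earlier last-iterate bound for (1.2), or of a sharp dependence on the number of changes such as the one below.

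We use the hypotheses of [10] in normalized form (see Remark 2.1).

- **(A1)** $\mathscr B_1$ and $\mathscr B_2$ are maximal monotone mappings.
- **(A2)** $\|A\|\le1$, and $f_1,f_2$ are $1$-inverse strongly monotone.
- **(A3)** $\mathscr F$ has strong monotonicity constant $\gamma$ and Lipschitz constant $L$, where $0<\gamma\le1\le L$, and $\|\mathscr Fz_1\|\le1$.
- **(A4)** There is $u\in\Omega$ with $\|z_1-u\|\le1$.

The step sizes lie in $[a,b]$, where $0<a<b<1/2$. We fix a sequence $\{\alpha_n\}$ of one of the two kinds treated in [10].

- **(U)** $\alpha_n=0$ for all $n$. Here we put $\theta_n=n^{-1/2}$.
- **(R)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $|\alpha_{n+1}-\alpha_n|/\alpha_n^2\to0$. Here we put $\theta_n=\alpha_n$.

Call $j$ a *jump* if $|\lambda_{j+1}-\lambda_j|>j^{-3/2}$, so that slow drift is not counted. Let $W(n,k)$ be the supremum of $R(z_n)$ over all data satisfying (A1)–(A4) and all step size sequences with at most $k$ jumps. Let $W_d(n)$ be the supremum with arbitrary step sizes in $[a,b]$, but with $\dim\mathscr H_1\le d$. Our answer is
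$$W(n,k)\asymp\theta_n^{\,2^{-k-1}},\qquad c\,\theta_n^{\,2^{2-d}}\le W_d(n)\le C\,\theta_n^{\,2^{-1500d}}\quad(d\ge2),$$
with constants independent of $k$ and $d$. No regularity of the problem is assumed.

Section 2 fixes conventions and recalls known facts. Section 3 contains the estimates and the extremal problems, from which the main results are derived in Section 4. Section 5 treats the two applications considered in [10], and Section 6 discusses concrete parameters.

## 2 Preliminaries

The positive constants $c,C,C_1,\dots$, and the threshold implicit in the word "large", depend only on $a,b,\gamma,L$ and $\{\alpha_n\}$. A mapping $f$ is *$\beta$-inverse strongly monotone* ($\beta$-ism) if $\langle fx-fy,x-y\rangle\ge\beta\|fx-fy\|^2$ for all $x,y$.

**Remark 2.1.** Suppose that $f_i$ is $\tau_i$-ism and let $m=\min\{\tau_1,\tau_2,\|A\|^{-2}\}$. Replace $\lambda_n,\mathscr B_1,f_1,\mathscr F,A$ by $\lambda_n/m,m\mathscr B_1,mf_1,m\mathscr F,\sqrt mA$, and replace $\mathscr B_2,f_2$ by $m^{3/2}\mathscr B_2(\cdot/\sqrt m)$, $m^{3/2}f_2(\cdot/\sqrt m)$. The iterates do not change, (A2) holds, and the step size condition of [10] becomes ours. A dilation of both spaces then gives the bounds on $z_1$ in (A3) and (A4).

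**Lemma 2.2** (see [4]). *Let $\mathscr B$ be maximal monotone.*

(i) *$J_\lambda^{\mathscr B}$ is firmly nonexpansive. If $f$ is $\beta$-ism and $0\le s\le2\beta$, then $I-sf$ is nonexpansive. If $T$ is nonexpansive, then $I-T$ is $\frac12$-ism and demiclosed.*

(ii) *For all $x,v$ and $\lambda,\nu>0$,*
$$\|J^{\mathscr B}_\lambda(x-\lambda v)-J^{\mathscr B}_\nu(x-\nu v)\|\le|1-\nu/\lambda|\,\|x-J^{\mathscr B}_\lambda(x-\lambda v)\|.$$

Part (ii) holds because $p=J^{\mathscr B}_\lambda(x-\lambda v)$ satisfies $p=J^{\mathscr B}_\nu(p+\frac\nu\lambda(x-p)-\nu v)$. By (i), $R$ is $4$-Lipschitz.

**Lemma 2.3** ([16]). *Let $\Gamma_j\ge0$ and $\Gamma_{j+1}\le(1-\kappa_j)\Gamma_j+\kappa_j\xi_j$, where $\kappa_j\in(0,1)$ and $\sum\kappa_j=\infty$. Suppose that $\limsup\xi_j\le0$ along every subsequence on which $\liminf(\Gamma_{j+1}-\Gamma_j)\ge0$. Then $\Gamma_j\to0$.*

**Lemma 2.4.** *In case (R), $1/\alpha_{n+1}-1/\alpha_n\to0$ and $n\alpha_n\to\infty$. In both cases, for large $n$ we have $\ell_n:=\lfloor1/\theta_n\rfloor\le n/2$, and $\alpha_j\le2\theta_n$ for $n-\ell_n\le j\le n$. In case (R) also $\alpha_j\ge\theta_n/2$ for these $j$.*

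*Proof.* Case (U) is clear. In case (R), $\alpha_{n+1}/\alpha_n\to1$, which gives the first limit. Averaging gives the second. Hence $|1/\alpha_j-1/\alpha_n|\le\ell_n/2\le1/(2\alpha_n)$ for the stated $j$ and large $n$. ∎

## 3 Properties of the approximating sequences

### 3.1 General estimates

Write $V_{\lambda,\alpha}=J_\lambda^{\mathscr B_1}(I-\lambda f_1-\lambda S_\lambda-\lambda\alpha\mathscr F)$, $U_\lambda=V_{\lambda,0}$ and $\mu=a\gamma/2$.

**Lemma 3.1.** *Let $\lambda,\nu\in[a,b]$, $\alpha\in[0,1)$ and $x,y\in\mathscr H_1$.*

(i) *The function $\rho(x)=\|x-U_\lambda x\|+\|Ax-T^2_\lambda Ax\|$ satisfies $cR\le\rho\le CR$.*

(ii) *$U_\lambda$ is nonexpansive, and $R(x)^2\le C\big(R(y)^2+\|x-y\|^2-\|U_\lambda x-U_\lambda y\|^2\big)$.*

(iii) *If $\alpha\le\gamma/(2L^2)$, then $V_{\lambda,\alpha}$ is $(1-\mu\alpha)$-Lipschitz.*

(iv) *$\|V_{\lambda,\alpha}x-V_{\nu,\alpha}x\|\le C|\lambda-\nu|\,(R(x)+\alpha\|\mathscr Fx\|)$.*

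*Proof.* (i) By Lemma 2.2(ii), replacing $T^i_1$ by $T^i_\lambda$ changes $R$ by a factor between $a$ and $1/a$. It remains to note that $\|U_\lambda x-T^1_\lambda x\|\le\|Ax-T^2_\lambda Ax\|$.

(ii) Put $p=f_1x-f_1y$, $q=(I-T^2_\lambda)Ax-(I-T^2_\lambda)Ay$ and $w=p+A^*q$. Then
$$\langle w,x-y\rangle\ge\|p\|^2+\tfrac12\|q\|^2\ge\tfrac13\|w\|^2.\tag{3.1}$$
Let $D=\|x-y\|^2-\|U_\lambda x-U_\lambda y\|^2$. Firm nonexpansiveness of the resolvent and (3.1) yield
$$D\ge\lambda(2-3\lambda)\big(\|p\|^2+\tfrac12\|q\|^2\big)+\|(x-U_\lambda x)-(y-U_\lambda y)-\lambda w\|^2 .$$
Thus $D\ge0$ and $|\rho(x)-\rho(y)|\le C\sqrt D$. Now use (i).

(iii) By (3.1), $G=f_1+S_\lambda$ is $\frac13$-ism. Write
$$I-\lambda G-\lambda\alpha\mathscr F=\tfrac34\big(I-\tfrac43\lambda G\big)+\tfrac14(I-s\mathscr F),\qquad s=4\lambda\alpha\le\gamma/L^2 .$$
The first bracket is nonexpansive. The second has Lipschitz constant at most $(1-2s\gamma+s^2L^2)^{1/2}\le1-s\gamma/2$.

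(iv) Let $v=f_1x+S_\lambda x+\alpha\mathscr Fx$, and compare both points with $J^{\mathscr B_1}_\nu(x-\nu v)$. Lemma 2.2(ii), applied in each of the two spaces, bounds their distance by
$$|1-\nu/\lambda|\big(\|x-V_{\lambda,\alpha}x\|+\|Ax-T^2_\lambda Ax\|\big).$$
Since $\|V_{\lambda,\alpha}x-U_\lambda x\|\le\alpha\|\mathscr Fx\|$, the claim follows from (i). ∎

For a sequence generated by (1.2), set
$$t_j=R(z_j),\qquad r_j=\|z_{j+1}-z_j\|,\qquad s_j=r_j+\alpha_j .$$

**Lemma 3.2.** *The numbers $\|z_j-u\|,\|\mathscr Fz_j\|,t_j,s_j$ are at most $C$. For all $j$ and all $y\in\{u,z_1,z_2,\dots\}$,*
$$r_j+t_{j+1}\le C(t_j+\alpha_j),\tag{3.2}$$
$$\|z_{j+1}-y\|^2\le\|z_j-y\|^2-c_0t_j^2+C_0(R(y)+\alpha_j),\tag{3.3}$$
$$t_j+t_{j+1}\le C\sqrt{s_j}.\tag{3.4}$$
*For large $j$,*
$$s_{j+1}\le(1-\mu\alpha_j)s_j+C\alpha_j^2+C|\lambda_{j+1}-\lambda_j|\sqrt{s_j}.\tag{3.5}$$

*Proof.* We have $U_\lambda u=u$ and $\|\mathscr Fu\|\le1+L$. For large $j$, Lemma 3.1(iii) gives
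$$\|z_{j+1}-u\|\le(1-\mu\alpha_j)\|z_j-u\|+\alpha_j(1+L).$$
For the finitely many earlier indices, the same holds with the factor $1+L$ in place of $1-\mu\alpha_j$. The boundedness assertions follow. In particular, $\|z_{j+1}-U_{\lambda_j}z_j\|\le C\alpha_j$.

Lemma 3.1(i) and the inequality $t_{j+1}\le t_j+4r_j$ now give (3.2). Similarly,
$$\|z_{j+1}-y\|\le\|U_{\lambda_j}z_j-U_{\lambda_j}y\|+C(R(y)+\alpha_j).$$
Squaring, and using boundedness and Lemma 3.1(ii), we obtain (3.3). With $y=u$ it gives $t_j^2\le Cs_j$, whence (3.4).

Finally, by Lemma 3.1(iii) and (iv),
$$r_{j+1}\le(1-\mu\alpha_j)r_j+C|\alpha_{j+1}-\alpha_j|+C|\lambda_{j+1}-\lambda_j|(t_{j+1}+\alpha_j).$$
Together with (3.4) and $|\alpha_{j+1}-\alpha_j|\le C\alpha_j^2$, this proves (3.5). ∎

Inequality (3.4) is the analogue of [14, Lemma 3.1]. In finite dimensions we shall also use (3.3) with earlier iterates in the role of $y$. This produces configurations of the following kind.

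**Lemma 3.3.** *Let $y_0,\dots,y_N\in\mathbb R^d$, with consecutive points distinct. Suppose that $\|y_j-y_l\|\le\|y_i-y_l\|$ whenever $l<i<j$. Then $N\le1461\,d$.*

*Proof.* Translate so that $y_N=0$, and put $\sigma_j=\|y_{j+1}-y_j\|$. All points after $y_l$ lie within distance $\sigma_l$ of it, and $y_N$ is a nearest one. Hence, for $l<N$ and $l<j<N$,
$$\|y_l\|\le\sigma_l,\qquad\sigma_j\le2\sigma_l,\qquad2\langle y_l,y_j\rangle\le\|y_j\|^2.\tag{3.6}$$
For $l<j<N$, let $\Delta_{lj}=\|y_j-y_l\|^2-\|y_{j+1}-y_l\|^2\ge0$. We claim that
$$\Big(\sum_{l<j<N}\Delta_{lj}^2/\sigma_j^2\Big)^{1/2}\le18\sigma_l.\tag{3.7}$$

Fix $l$ and consider the nonempty sets $I_q=\{j:l<j<N,\ 2^{q-1}<\sigma_j\le2^q\}$, $q\in\mathbb Z$. Put $m_q=\min I_q$ and $w_q=2^{-q}y_{m_q}$, so that $\|w_q\|\le1$. If $m_p<m_q$, then (3.6) gives $q\le p+1$ and $\langle w_p,w_q\rangle\le2^{q-p-1}$. Thus $\langle w_p,w_q\rangle\le2^{-|p-q|-1}$ whenever $|p-q|\ge2$. Summing these bounds over a row, we find that
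$$\Big\|\sum\xi_qw_q\Big\|^2\le4\sum\xi_q^2\quad\text{whenever all }\xi_q\ge0 .$$
Take $\xi_q=\max\{0,-\langle w_q,y_l\rangle\}$. Since $\sum\xi_q^2=-\langle\sum\xi_qw_q,y_l\rangle$, we get $(\sum\xi_q^2)^{1/2}\le2\sigma_l$. By telescoping,
$$\sum_{j\in I_q}\frac{\Delta_{lj}}{\sigma_j}\le2^{1-q}\sum_{j\ge m_q}\Delta_{lj}=2^{1-q}\big(\|y_{m_q}\|^2-2\langle y_{m_q},y_l\rangle\big)\le2^{q+1}+4\xi_q .$$
Also $2^q<4\sigma_l$ by (3.6), so $(\sum4^{q+1})^{1/2}\le10\sigma_l$. Minkowski's inequality now gives (3.7).

Let $G$ be the Gram matrix of the $N$ unit vectors $(y_{j+1}-y_j)/\sigma_j$. For $j\ge l+2$ we have
$$G_{lj}=\frac{\Delta_{l+1,j}-\Delta_{lj}}{2\sigma_l\sigma_j}.$$
By (3.6) and (3.7), $\sum_{j\ge l+2}G_{lj}^2\le27^2$. Hence $\operatorname{tr}G^2\le(3+2\cdot27^2)N=1461N$. The usual trace bound for the rank (see [1]) gives $N^2=(\operatorname{tr}G)^2\le d\operatorname{tr}G^2\le1461\,dN$. ∎

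### 3.2 A family of linear problems

Let $X$ be a Euclidean space, let $P$ be symmetric with $0\le P\le\frac14I$, and write $|x|_P=\langle Px,x\rangle^{1/2}$. Let $K_1,K_2$ be skew-symmetric with $\|K_ix\|\le\frac12|x|_P$. For a unit vector $z_1$, consider the data
$$\mathscr H_i=X,\quad A=I,\quad\mathscr B_i=0,\quad f_i=P+K_i,\quad\mathscr Fx=x-z_1.\tag{3.8}$$
Since $\|Px\|\le\frac12|x|_P$, we have $\|f_ix\|^2\le|x|_P^2=\langle f_ix,x\rangle$. Thus (A1)–(A4) hold with $u=0$. Moreover, $R(x)=\|f_1x\|+\|f_2x\|$ and
$$V_{\lambda,\alpha}x=x-(\lambda+\lambda^2)Px-\lambda(K_1+\lambda K_2)x-\lambda\alpha(x-z_1).$$

**Lemma 3.4.** *For the data (3.8), $V_{\lambda,\alpha}$ is nonexpansive for all $\lambda\in(0,\frac12)$ and $\alpha\in[0,1)$. Given $y_m,\dots,y_n\in X$, put*
$$\zeta_j=y_{j+1}-y_j+\lambda_j(K_1+\lambda_jK_2)y_j+\lambda_j\alpha_j(y_j-z_1).$$
*Then*
$$\|z_n-y_n\|\le\|z_m-y_m\|+\Big(6\sum_{j=m}^{n-1}|y_j|_P^2\Big)^{1/2}+\sum_{j=m}^{n-1}\|\zeta_j\|.$$

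*Proof.* Let $G=\lambda f_1+\lambda^2f_2$, $\sigma=\lambda+\lambda^2\le\frac34$ and $\tau=1-\lambda\alpha\in[\frac12,1]$. Then $\langle Gv,v\rangle=\sigma|v|_P^2$ and $\|Gv\|\le\sigma|v|_P$. Therefore
$$\begin{aligned}\|\tau v-Gv-\sigma Py\|^2&\le\|v\|^2+\sigma\Big(-|v|_P^2+2|v|_P|y|_P+\tfrac34\big(|v|_P+\tfrac12|y|_P\big)^2\Big)\\&\le\|v\|^2+6|y|_P^2 .\end{aligned}$$
The case $y=0$ gives nonexpansiveness. With the parameters of step $j$, the differences $v_j=z_j-y_j$ satisfy $v_{j+1}=\tau v_j-Gv_j-\sigma Py_j-\zeta_j$. Hence $\|v_{j+1}\|\le(\|v_j\|^2+6|y_j|_P^2)^{1/2}+\|\zeta_j\|$, and induction completes the proof. ∎

In (3.8), a rotation of size $h$ needs damping only of size $h^2$, and it can be made to cancel in $K_1+\lambda K_2$ at one value of $\lambda$. At that value, a rotation of speed about $h^2$ can carry the iterate into the plane of the cancelled rotation with little loss. Changing $\lambda$ then releases the faster rotation. The next lemma repeats this $k$ times. Nearly lossless transport along an orthonormal sequence also underlies the examples of Hundal [11] and of Kopecká and Paszkiewicz [12].

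**Lemma 3.5.** *Consider the three settings*

(a) *case (R) with $\theta=\alpha_n$;* (b) *case (U) with $\theta=1/n$;* (c) *case (U) with $\theta=n^{-1/2}$.*

*There is a constant $\eta\in(0,\frac18]$ such that the following holds for large $n$. Let $k\ge0$ satisfy $\theta^{2^{-k}}\le\eta$, and let $\nu_0,\dots,\nu_k\in[a,b]$ satisfy*
$$|\nu_i-\nu_{i-1}|\ge(b-a)2^{i-k-1}\qquad(1\le i\le k).\tag{3.9}$$
*Then there are data (3.8), and step sizes equal to $\nu_0,\dots,\nu_k$ on consecutive blocks, such that*
$$R(z_1)\le\sqrt\theta\qquad\text{and}\qquad R(z_n)\ge\tfrac\eta2\,\theta^{2^{-k-1}}.$$
*In settings (a) and (b), $\dim X=k+2$.*

*Proof.* The constants $C$ below do not depend on $\eta$, although the threshold for $n$ may.

*Step 1: the data.* In (a) and (b), let $X_0$ be the line spanned by a unit vector $e_1$, and let $Q_0=0$. In (c), let $X_0=\mathbb C^n$, regarded as a real space, with
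$$Q_0=\operatorname{diag}(\mathrm iq/n)_{q=1}^n,\qquad e_1=n^{-1/2}(1,\dots,1).$$
Form $X$ by adjoining orthonormal vectors $e_2,\dots,e_{k+2}$ orthogonal to $X_0$. For $1\le i\le k+1$, let $X_i=\operatorname{span}\{e_i,e_{i+1}\}$, $Q_ie_i=e_{i+1}$ and $Q_ie_{i+1}=-e_i$. For every $i\ge0$, extend $Q_i$ by zero on $X_i^\perp$, and let $\Pi_i$ be the orthogonal projection onto $X_i$.

Put $\nu_{-1}=0$, $\chi_i=\operatorname{sign}(\nu_i-\nu_{i-1})$ for $0\le i\le k$, and $\chi_{k+1}=1$. With sums over $0\le i\le k+1$, define
$$h_i=\eta\,4^{i-k-1}\theta^{2^{-i}},\quad P=8\sum h_i^2\Pi_i,\quad K_1=\sum\chi_i\nu_{i-1}h_iQ_i,\quad K_2=-\sum\chi_ih_iQ_i .$$
The $h_i$ increase and are at most $\frac18$. Spaces $X_i$ with indices of the same parity are mutually orthogonal. Splitting the sums by parity gives $P\le\frac14I$ and
$$\|K_sx\|^2\le2\sum h_i^2\|\Pi_ix\|^2=\tfrac14|x|_P^2\qquad(s=1,2),$$
as required. Furthermore,
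$$-\lambda(K_1+\lambda K_2)=\sum\chi_i\lambda(\lambda-\nu_{i-1})h_iQ_i.\tag{3.10}$$
At $\lambda=\nu_i$ the coefficient of $Q_{i+1}$ vanishes, and that of $Q_i$ is $\omega_i:=\nu_i|\nu_i-\nu_{i-1}|h_i\le h_i$.

*Step 2: the blocks.* For $1\le i\le k$, let $N_i=\lceil\pi/(2\omega_i)\rceil$. By (3.9), $N_i\le C2^{k-i}/h_i$. Since $\theta^{2^{-i}}\le\eta^{2^{k-i}}$, we have
$$\sum_{i=1}^kN_ih_{i+1}^2\le C\eta\sum_{i=1}^k2^{i-k}\le C\eta,\qquad\sum_{i=1}^kN_ih_{i-1}\le C\sum_{i=1}^k2^{k-i}\eta^{2^{k-i}}\le C\eta.\tag{3.11}$$
Also $2^k\le\log(1/\theta)$. Hence, for large $n$,
$$N:=\sum_{i=1}^kN_i\le C\eta^{-1}8^k\theta^{-1/2}\le C\eta^{-1}\theta^{-1/2}\log^3(1/\theta)\le\eta/\theta .$$
Thus $m:=n-N\ge n/2$. Take $\lambda_j=\nu_0$ for $j<m$. Then use $\nu_i$ for $N_i$ steps, for $i=1,\dots,k$ in turn, and keep $\nu_k$ for $j\ge n$.

*Step 3: the initial block.* We choose $z_1\in X_0$ so that $\|z_m-e_1\|\le C\sqrt\eta$.

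In (a) and (b), take $z_1=e_1$. Here $Pe_1=pe_1$ with $p\le16\eta^2\theta$. By (3.10), $z_j=(1-x_j)e_1$ for $j\le m$, where $x_1=0$ and
$$x_{j+1}=(1-\nu_0\alpha_j-\sigma p)x_j+\sigma p,\qquad\sigma=\nu_0+\nu_0^2 .$$
So $0\le x_{j+1}\le(1-a\alpha_j)x_j+p$. In particular $x_j\le jp$, which settles (b). In (a), choose $j_0$ with $|1/\alpha_{j+1}-1/\alpha_j|\le a/2$ for $j\ge j_0$. Induction gives $x_j\le\max\{j_0,2/a\}\,p/\alpha_j$, and Lemma 2.4 yields $x_m\le C\eta^2$.

In (c), put $y_j=\exp((j-m)\omega_0Q_0)e_1$ for $1\le j\le m$, and take $z_1=y_1$. For $j<m$, (3.10) gives $\|\zeta_j\|\le h_0^2\le\eta^2/n$, while
$$|y_j|_P^2=8h_0^2+8h_1^2\langle y_j,e_1\rangle^2 .$$
With $t=(m-j)\omega_0\in(0,n]$, summing a geometric series shows that
$$|\langle y_j,e_1\rangle|\le\min\Big\{1,\frac1{n\sin(t/(2n))}\Big\}\le\min\{1,\pi/t\}.$$
Hence $\sum_{j<m}\langle y_j,e_1\rangle^2\le2\pi/\omega_0$. Since $h_1^2/\omega_0\le C\eta$, Lemma 3.4 gives the claim.

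In all three settings, $R(z_1)\le2|z_1|_P\le8h_1\le\sqrt\theta$.

*Step 4: the other blocks.* Put $y_m=e_1$. During block $i$, put $y_{j+1}=\exp(\phi_iQ_i)y_j$ with $\phi_i=\pi/(2N_i)$. The unit vector $y_j$ then moves within $X_i$ from $e_i$ to $e_{i+1}$, so $y_n=e_{k+1}$.

In this block only $Q_{i-1},Q_i,Q_{i+1}$ can act on $y_j$, and the last is absent from (3.10). Moreover, $0\le\omega_i-\phi_i\le\omega_i^2$. Consequently,
$$\|\zeta_j\|\le2h_i^2+h_{i-1}+\alpha_j,\qquad|y_j|_P^2\le24h_{i+1}^2 .$$
By Lemma 2.4, $\sum_{j=m}^{n-1}\alpha_j\le2\eta$. Lemma 3.4, (3.11) and Step 3 now give $\|z_n-e_{k+1}\|\le C\sqrt\eta$. Fix $\eta$ so that this is at most $\frac14$. With $h=h_{k+1}$, we conclude that
$$R(z_n)\ge|\langle f_2z_n,e_{k+2}\rangle|=\big|8h^2\langle z_n,e_{k+2}\rangle-h\langle z_n,e_{k+1}\rangle\big|\ge\tfrac34h-\tfrac14h=\tfrac\eta2\theta^{2^{-k-1}}.\qquad∎$$

## 4 Our main results

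**Theorem 4.1.** *In both cases (U) and (R), for all large $n$ and all $k\ge0$,*
$$c\,\theta_n^{\,2^{-k-1}}\le W(n,k)\le C\,\theta_n^{\,2^{-k-1}}.$$
*The lower bound holds already for finite-dimensional data (3.8) and step sizes that change at most $k$ times. These may be required to take only the values $a$ and $b$, or to be nonincreasing, or to be nondecreasing.*

*Proof. Lower bound.* Condition (3.9) holds if the $\nu_i$ alternate between $a$ and $b$. It also holds for $\nu_i=b-(b-a)2^{i-k}$ and for $\nu_i=a+(b-a)2^{i-k}$. Let $k_*$ be the largest integer with $\theta_n^{2^{-k_*}}\le\eta$; it is nonnegative for large $n$. If $k\le k_*$, apply Lemma 3.5 in setting (a) or (c). If $k>k_*$, apply it with $k_*$ in place of $k$. This gives $R(z_n)\ge\eta^2/2$, which suffices.

*Upper bound.* By (3.4), it is enough to prove $s_n\le C\theta_n^{2^{-k}}$. For every large $j$, (3.5) and boundedness imply
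$$s_{j+1}\le C\sqrt{s_j}.\tag{4.1}$$

In case (U), (3.3) with $y=u$ gives $\sum t_j^2\le C$. By (3.2), some $m\in[n/2,n]$ therefore has $s_m\le C\theta_n$. If $j\ge m$ is not a jump, then $s_{j+1}\le s_j+Cj^{-3/2}$, and these increments sum to at most $C\theta_n$. Let $M_i$ be the largest $s_j$ over those $j\in[m,n]$ for which $[m,j)$ contains at most $i$ jumps. By (4.1), there is $C_1\ge1$ with
$$M_0\le C_1\theta_n,\qquad M_{i+1}\le C_1\big(\sqrt{M_i}+\theta_n\big).$$
Induction gives $M_i\le4C_1^2\theta_n^{2^{-i}}$, and $s_n\le M_k$.

In case (R) we use an induction of the kind familiar from [15]. Choose $j_0$ so that, for $j\ge j_0$, inequality (3.5) holds, $1/j\le\alpha_j$, and
$$\alpha_{j+1}\ge(1-\tfrac\mu4\alpha_j)\alpha_j\ge\tfrac12\alpha_j .$$
If $j\ge j_0$ is not a jump, then $|\lambda_{j+1}-\lambda_j|\le\alpha_j^{3/2}$. Young's inequality then turns (3.5) into
$$s_{j+1}\le(1-\tfrac\mu2\alpha_j)s_j+C_1\alpha_j^2 .$$
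We may assume that (4.1) also holds with $C_1$. Choose a constant $M\ge\max\{4C_1/\mu,4C_1^2\}$ with $s_{j_0}\le M\alpha_{j_0}$. Suppose that $s_j\le M\alpha_j^p$, where $0<p\le1$ and $j\ge j_0$. If $j$ is not a jump, then
$$s_{j+1}\le(1-\tfrac\mu4\alpha_j)M\alpha_j^p\le M\alpha_{j+1}^p .$$
If $j$ is a jump, then
$$s_{j+1}\le C_1\sqrt M\,\alpha_j^{p/2}\le M\alpha_{j+1}^{p/2}.$$
The exponent is halved at most $k$ times, so $s_n\le M\alpha_n^{2^{-k}}$. ∎

Thus $W(n,k_n)\to0$ if and only if $\log_2\log(1/\theta_n)-k_n\to\infty$. The absence of a rate can also be seen on a single problem.

**Corollary 4.2.** *Let $\epsilon_n>0$ and $\epsilon_n\to0$. In both cases (U) and (R), there are data in $\ell_2$ satisfying (A1)–(A4), and a nonincreasing sequence $\{\lambda_n\}\subset[a,b]$, such that $\limsup R(z_n)/\epsilon_n=\infty$. One may take $A=I$, $\mathscr B_1=\mathscr B_2=0$ and $f_1,f_2$ linear.*

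*Proof.* Fix $b=b_0>b_1>\dots>a$ and put $n_0=1$. Suppose that $\lambda_j$ has been chosen for $j<n_{i-1}$. Apply Lemma 3.5 to the interval $[b_i,b_{i-1}]$, with $k=k_*$. For some $c_i>0$ and every sufficiently large $n$, it provides data (3.8) and nonincreasing step sizes in this interval such that $R(z_1)\le\sqrt{\theta_n}$ and $R(z_n)\ge2c_i$.

Replace the step sizes with $j<n_{i-1}$ by those already chosen. Every $V_{\lambda,\alpha}$ is nonexpansive and moves $z_1$ by at most $R(z_1)$. Hence this replacement moves $z_n$ by at most $2n_{i-1}\sqrt{\theta_n}$. Take $n=n_i>n_{i-1}$ so large that the new iterate satisfies $R(z_{n_i})\ge c_i\ge i2^i\epsilon_{n_i}$. This defines $\lambda_j$ for $j<n_i$, together with a problem having an initial point $z_1^{(i)}$.

Form the Hilbert direct sum of these problems, with $z_1=(2^{-i}z_1^{(i)})_{i\ge1}$ and $\mathscr Fx=x-z_1$. The iteration acts componentwise and is linear in $z_1$. Therefore $R(z_{n_i})\ge2^{-i}c_i\ge i\epsilon_{n_i}$. ∎

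In finite dimensions, only a number of halvings proportional to the dimension can take effect, even for nonlinear data.

**Theorem 4.3.** *In both cases (U) and (R), for all large $n$ and all $d\ge2$,*
$$c\,\theta_n^{\,2^{2-d}}\le W_d(n)\le C\,\theta_n^{\,2^{-1500d}}.$$

*Proof.* For the lower bound, argue as in Theorem 4.1 with $k=d-2$, using the value of $\theta$ from setting (a) or (b). This gives $c\alpha_n^{2^{1-d}}$ and $cn^{-2^{1-d}}$, respectively. Both are at least $c\theta_n^{2^{2-d}}$.

For the upper bound, sum (3.3) with $y=u$ over $n-\ell_n\le j\le n$. By Lemma 2.4, we obtain an index $m$ in this range and a number $\delta_0=C_1\sqrt{\theta_n}$ such that $t_m\le\delta_0$ and $\alpha_j\le\delta_0$ for $m\le j\le n$. By Lemma 3.2, there is $C_2\ge1$ with $t_j\le C_2$ and $t_{j+1}\le C_2\max\{t_j,\alpha_j\}$ for all $j$. Set
$$\beta=\min\Big\{\frac1{C_2^2},\frac{c_0}{2C_0C_2}\Big\},\qquad\delta_i=\beta^{-1}(\beta\delta_0)^{2^{-i}},\qquad N=1500d-1 .$$
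Then $\delta_i=\beta\delta_{i+1}^2$, and the $\delta_i$ increase if $n$ is large.

Suppose that $t_n>\delta_N$. For $0\le i\le N$, let $m_i$ be the last $j\in[m,n]$ with $t_j\le\delta_i$, and put $y_i=z_{m_i+1}$. Then $m_0\le\dots\le m_N<n$ and
$$\delta_i<R(y_i)\le C_2\delta_i .$$
For $i<N$ we have $\delta_{i+1}<t_n\le C_2$, so $C_2\delta_i\le\delta_{i+1}$. Hence $y_i\ne y_{i+1}$.

If $l<N$ and $m_{l+1}<j\le n$, then
$$C_0(R(y_l)+\alpha_j)\le2C_0C_2\beta\delta_{l+1}^2\le c_0t_j^2 .$$
By (3.3), $\|z_j-y_l\|$ is nonincreasing in this range of $j$. Thus $y_0,\dots,y_N$ satisfy the hypotheses of Lemma 3.3, which is impossible since $N>1461d$. We conclude that $t_n\le\delta_N\le C\theta_n^{2^{-N-1}}$. ∎

We have not determined the best constant in place of $1500$. The next result shows that the double role of $\lambda_n$ is the sole cause of the repeated halving.

**Theorem 4.4.** *Fix $\nu\in[a,b]$ and replace $S_{\lambda_n}$ by $S_\nu$ in (1.2). Then $R(z_n)\le C\sqrt{\theta_n}$ for large $n$ and every sequence $\{\lambda_n\}\subset[a,b]$. This order is sharp.*

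*Proof.* The proofs of Lemma 3.1(i)–(iii) and of (3.2)–(3.4) do not use the equality of the two parameters. Put $G_j=f_1+S_\nu+\alpha_j\mathscr F$ and $M_j=I-\lambda_jG_j$. The vector
$$v=\lambda_j^{-1}(M_jz_j-M_jz_{j+1})+(\alpha_{j+1}-\alpha_j)\mathscr Fz_{j+1}$$
belongs to $(\mathscr B_1+G_{j+1})z_{j+1}$. Hence $z_{j+1}=J^{\mathscr B_1}_{\lambda_{j+1}}(M_{j+1}z_{j+1}+\lambda_{j+1}v)$. The proof of Lemma 3.1(iii) shows that $M_j$ is $(1-\mu\alpha_j)$-Lipschitz for large $j$, so
$$r_{j+1}/\lambda_{j+1}\le\|v\|\le(1-\mu\alpha_j)r_j/\lambda_j+C\alpha_j^2 .$$
Thus $r_j/\lambda_j+\alpha_j$, which is comparable to $s_j$, satisfies (3.5) without its last term. The proof of Theorem 4.1 for $k=0$ now applies. Sharpness follows from Lemma 3.5 with $k=0$ and $\nu_0=\nu$. ∎

**Remark 4.5.** The solution $x_\alpha$ of the regularized inclusion $0\in(\mathscr B_1+f_1+S_\lambda+\alpha\mathscr F)x$ depends on $\lambda$. The strong convergence proof in [10] treats this parameter as fixed, and its recursion makes $\|z_n-x_{\alpha_n}\|$ tend to zero uniformly in the normalized data. Since $R(x_\alpha)\le C\sqrt\alpha$ by Lemma 3.1(ii), Theorem 4.1 shows that no such uniform estimate holds for arbitrary step sizes.

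The strong convergence itself remains true, by a standard argument. Let $u^*\in\Omega$ satisfy $\langle\mathscr Fu^*,x-u^*\rangle\ge0$ on $\Omega$, and put $\Gamma_j=\|z_j-u^*\|^2$. Firm nonexpansiveness and the proof of Lemma 3.1(iii) give, for large $j$,
$$\Gamma_{j+1}\le(1-\mu\alpha_j)\Gamma_j+2\lambda_j\alpha_j\langle\mathscr Fu^*,u^*-z_{j+1}\rangle .$$
Inequality (3.3) also holds for $y=u^*$, with the same proof. Along a subsequence with $\liminf(\Gamma_{j+1}-\Gamma_j)\ge0$, it gives $t_j\to0$, and then $t_{j+1}\to0$ by (3.2). By demiclosedness, the corresponding weak cluster points of $z_{j+1}$ lie in $\Omega$. Lemma 2.3 yields $z_j\to u^*$ in case (R).

## 5 Applications

### 5.1 Split convex minimization problem

Let $E_i=\varphi_i+\psi_i$ on $\mathscr H_i$, where $\varphi_i$ is proper, convex and lower semicontinuous, and $\psi_i$ is convex with a $1$-Lipschitz gradient. For $\mathscr B_i=\partial\varphi_i$ and $f_i=\nabla\psi_i$, problem (1.1) asks for a minimizer $x$ of $E_1$ such that $Ax$ minimizes $E_2$.

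In this class the exponent cannot be halved indefinitely. The proof uses the suffix averaging device of Shamir and Zhang [18]; see [3] for its use with common minimizers.

**Theorem 5.1.** *There is a constant $\kappa>0$ such that, for all these problems satisfying (A1)–(A4) and all $\{\lambda_n\}\subset[a,b]$, the iterates (1.2) satisfy $R(z_n)\le C\theta_n^\kappa$ for large $n$.*

*Proof.* We may assume that $\min E_i=0$. If $p=J^{\mathscr B_i}_\lambda(x-\lambda f_ix-\lambda w)$, then the subgradient inequality and the descent lemma give, for every $y$,
$$2\lambda(E_i(p)-E_i(y))\le\|x-y\|^2-\|p-y\|^2-(1-\lambda)\|p-x\|^2-2\lambda\langle w,p-y\rangle.\tag{5.1}$$
Put $p_j=T^2_{\lambda_j}Az_j$ and $q_j=Az_j-p_j$. For $v\in\operatorname{dom}E_2$, inequality (5.1) with $w=0$ yields
$$2\lambda_j(E_2(p_j)-E_2(v))\le2\langle q_j,Az_j-v\rangle-\tfrac32\|q_j\|^2 .$$
Write $Az_{j+1}-Ay=(Az_j-v)+A(z_{j+1}-z_j)-(Ay-v)$. Young's inequality then gives
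$$-2\langle q_j,Az_{j+1}-Ay\rangle\le-2\lambda_j(E_2(p_j)-E_2(v))-\tfrac14\|q_j\|^2+r_j^2+4\|Ay-v\|^2 .$$
Insert this into (5.1) for $i=1$, $x=z_j$ and $w=A^*q_j+\alpha_j\mathscr Fz_j$. Set
$$\Phi_j=E_1(z_{j+1})+E_2(p_j)+r_j^2+\|q_j\|^2+\theta_n .$$
Since $1-2b>0$, for $n-\ell_n\le j\le n$ and $y\in\{u,z_2,z_3,\dots\}$ we obtain
$$c\,\Phi_j\le\|z_j-y\|^2-\|z_{j+1}-y\|^2+C\big(E_1(y)+E_2(v)+\|Ay-v\|^2+\theta_n\big).\tag{5.2}$$

Let $\Sigma_l=\sum_{j=n-l+1}^n\Phi_j$. Summing (5.2) with $(y,v)=(u,Au)$ gives $\Sigma_{\ell_n}\le C$. For $1\le l<\ell_n$, take instead $(y,v)=(z_{n-l+1},p_{n-l})$. Then $\|Ay-v\|\le r_{n-l}+\|q_{n-l}\|$, so for some $C_1\ge1$,
$$\Sigma_l\le C_1l\,\Phi_{n-l}=C_1l\,(\Sigma_{l+1}-\Sigma_l).$$
Hence $\Sigma_{l+1}\ge(1+1/l)^{1/C_1}\Sigma_l$, and so $\Phi_n=\Sigma_1\le C\ell_n^{-1/C_1}$. Lemma 3.1(i) gives $R(z_n)^2\le C\Phi_n$, and we may take $\kappa=1/(2C_1)$. ∎

### 5.2 Split variational inequality problem

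If $\mathscr B_1$ and $\mathscr B_2$ are the normal cones of closed convex sets, then (1.1) is the problem of [8]. The normal cone of the whole space is zero, so all our extremal examples belong to this class.

**Corollary 5.2.** *Theorems 4.1 and 4.3 and Corollary 4.2 remain valid when the data are restricted to split variational inequality problems.*

For these examples, (1.2) in case (U) reads
$$z_{n+1}=(1-\lambda_n-\lambda_n^2)z_n+\lambda_n(I-f_1)z_n+\lambda_n^2(I-f_2)z_n .$$
This is a simultaneous method for two firmly nonexpansive linear mappings, with weights bounded away from zero. Thus, without regularity assumptions such as those of [5], simultaneous methods with variable weights have no last-iterate rate even for the residuals.

## 6 Examples

**Example 6.1.** Theorem 4.1 gives the following exact orders of $W(n,k)$.

| Regularization | $k=0$ | $k=1$ | $k=2$ | $k\ge\log_2\log n$ |
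|---|---|---|---|---|
| $\alpha_n=0$ | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-1/16}$ | $1$ |
| $\alpha_n=(n+1)^{-p}$, $0<p<1$ | $n^{-p/2}$ | $n^{-p/4}$ | $n^{-p/8}$ | $1$ |

For fixed $k$, regularization improves the order exactly when $p>1/2$. These orders concern the last iterate. In case (U), inequality (3.3) gives $\min_{j\le n}R(z_j)\le Cn^{-1/2}$ for all step sizes.

**Example 6.2.** The experiments in [10] use $\lambda_n=n/(7n+3)$ or $\lambda_n=n/(14n+1)$, with $\alpha_n$ either zero or of order $n^{-1/2}$. These step size sequences have no jumps. Hence each of these choices guarantees $R(z_n)\le Cn^{-1/4}$ on every problem satisfying (A1)–(A4).

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).

[2] F. Atenas, M. N. Dao, M. K. Tam, Variable stepsize distributed forward-backward splitting methods as relocated fixed-point iterations, arXiv:2601.15531.

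[3] A. Attia, M. Schliserman, U. Sherman, T. Koren, Fast last-iterate convergence of SGD in the smooth interpolation regime, preprint (2025).

[4] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer (2011).

[5] J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.

[6] M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, arXiv:1606.05300.

[7] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, *J. Nonlinear Convex Anal.* 13 (2012).

[8] Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, *Numer. Algorithms* 59 (2012).

[9] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

[10] S. Dey, C. Izuchukwu, A. Taiwo, S. Reich, New iterative algorithms for solving split variational inclusions, arXiv:2310.10205.

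[11] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004).

[12] E. Kopecká, A. Paszkiewicz, Strange products of projections, *Israel J. Math.* 219 (2017).

[13] A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.* 150 (2011).

[14] S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.

[15] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* 27 (2017).

[16] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* 75 (2012).

[17] M. Santamaria, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation, arXiv:2611.29137.

[18] O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. ICML* (2013).
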